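# Learning Ising Models from Local Consistency Stops at Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Daskalakis and Pan proved that an $n$-variable tree Ising model, with arbitrary edge strengths, can be learned from any distribution whose four-variable marginals are as accurate as those of about $n/\epsilon^2$ samples. We determine how far this deterministic guarantee extends. For every $K$, we construct two Ising models on a grid of width $K\,\mathrm{polylog}\,K$ that have the same couplings and total variation distance arbitrarily close to $1$, yet agree on every $K$-variable marginal to within $2^{-n/(K^2\mathrm{polylog}\,K)}$. Hence, on a minor-closed family of graphs, the accuracy required of constant-order marginals is linear in $n$ if the treewidth is bounded and exponential otherwise. On every planar graph, the order of marginals required for polynomial accuracy is the treewidth, up to polylogarithmic factors.

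The construction also gives a sample lower bound against all algorithms. Ising models on the square grid can be learned from $O(n/\epsilon^2)$ complete samples, but need $2^{\Omega(n^{1/6})}$ samples when each entry is observed with a small constant probability.

## 1 Introduction

An Ising model is determined by its pairwise marginals, and many learning algorithms look only at marginals on a few variables. Daskalakis and Pan [DP20] justified this approach for trees. They showed that the Chow–Liu algorithm learns any tree Ising model $P$ to total variation distance $O(\epsilon)$ from any distribution $\widehat P$ that is *strongly 4-consistent* with $P$. No assumption is made on the edge strengths or on where $\widehat P$ comes from. They ask for assumption-free learning on other graphs.

We state their condition with general parameters. An event is *$K$-local* if it depends on at most $K$ variables, which need not be close in the graph. Let $\xi=10^{-20}$. We say that $\widehat P$ is **$(K,\eta)$-consistent** with $P$ if every $K$-local event $A$ satisfies
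$$|\widehat P(A)-P(A)|\le \xi\max\{\sqrt{\eta P(A)},\,\eta\}.$$
It is **strongly** consistent if also $\widehat P(A)\ln(\eta/P(A))\le\eta$ whenever $P(A)<\eta$. The condition of [DP20] has $K=4$ and $\eta=\epsilon^2/n$. With high probability, $m$ samples provide $\eta=O_K(\ln n/m)$, so $1/\eta$ is an effective sample size.

> **Learning Problem:** Given any $\widehat P$ that is strongly $(K,\eta)$-consistent with an unknown $P$ in a class $\mathcal C$, output $Q$ with $d_{\rm TV}(P,Q)\le\epsilon$. Computation is unlimited.

Let $N_K(\mathcal C,\epsilon)$ be the infimum of $1/\eta$ over those $\eta\in(0,1]$ for which this is possible. We write $N_K(G,\epsilon)$ when $\mathcal C$ consists of the Ising models on a known graph $G$.

For the class of all tree models, [DP20] gives $N_4=O(n/\epsilon^2)$. On any known planar graph, $O(n/\epsilon^2)$ independent samples suffice for learning [DMR20], so one might expect a similar bound there. This fails by an exponential factor.

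**Theorem 1.1 (Main Theorem, proved in Section 4).** *There is an absolute constant $C$ with the following property. Let $K\ge1$ and $h=CK\log_2^C(2K)$. Let $G$ be the $w\times L$ grid, where $L\ge w\ge h$ and $n=wL$. Then, for every $\epsilon<1/2$,*
$$N_K(G,\epsilon)=\Omega\big(4^{\,n/h^2}\big).$$
*The bound is witnessed by two models that differ only in their external fields.*

The grid has treewidth $w$, and marginals of order $w+1$ always suffice. This locates the limit of learning from local consistency.

**Corollary 1.2.** *Let $\epsilon<1/2$.*

1. *If $G$ has treewidth $w$ and $K\ge w+1$, then $N_K(G,\epsilon)\le 2^{w+3}n/\epsilon^2$.*
2. *For every $K$, every minor-closed family of unbounded treewidth contains $n$-vertex graphs with $N_K(G,\epsilon)\ge2^{\Omega_K(n)}$, for all large $n$.*
3. *If $G$ is planar with treewidth $w$ and $N_K(G,\epsilon)\le n^{O(1)}$, then $K\ge w/\ln^{O(1)}n$.*

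Part 1 is a direct consequence of [DP17], included for comparison.

The main difficulty is that two requirements conflict. Models that differ only in their fields are separated by a *linear* function of the spins, yet this function must be almost invisible in every small set of spins. A sum with exponentially growing coefficients achieves both, provided it is confined to two consecutive values. On a grid, this confinement requires auxiliary spins that compute the sum, and those spins ordinarily reveal its value. We therefore carry out the computation in secret-shared form.

**Samples with Missing Entries.** Suppose that each entry of each sample is erased independently with probability $\delta$. On a known graph of bounded treewidth, the marginals used in Corollary 1.2(1) can still be estimated, at constant extra cost, for every constant $\delta<1$. On other graphs there is a transition. In the lower bounds below, the learner knows the graph and must achieve error $1/4$ with probability $2/3$.

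**Theorem 1.3 (proved in Section 5).** *There are absolute constants $p_0,C>0$ such that:*

1. *If $\delta\ge1-p_0$, learning Ising models on the $\sqrt n\times\sqrt n$ grid requires $2^{\Omega(n^{1/6})}$ samples.*
2. *If $\delta\ge C/\Delta$, some $n$-vertex graph of maximum degree at most $\Delta$ requires $2^{\Omega((n/\Delta)^{1/6})}$ samples, when $n/\Delta$ is large.*
3. *If $\delta\le1/(7\Delta)$, then $\mathrm{poly}(n/\epsilon)$ samples suffice for error $\epsilon$ on every graph of maximum degree $\Delta$.*

**Optimality.** For fixed $K\ge2$, the exponent in Theorem 1.1 is optimal up to a factor $O(\ln n)$ (Proposition 6.1). Our examples have exponentially large parameters, and this is necessary. If all parameters are bounded by $B$, the symmetrized KL divergence between two models is at most $O(Bn^2)$ times their largest pairwise discrepancy.

We also settle the hypotheses needed on trees (Proposition 6.2). The order $4$ in [DP20] can be lowered to $3$ but not to $2$, and Chow–Liu fails if "strong" is dropped.

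**Paper Roadmap.** Section 2 reduces the lower bound to the construction of two distributions. Section 3 treats the complete graph, where no auxiliary spins are needed. Section 4 treats the grid, first in outline and then in detail. Section 5 handles missing entries, and Section 6 proves the optimality statements.

**Comparison to Earlier Work.** Straszak and Vishnoi [SV19] prove that maximum-entropy distributions are polynomially stable when the facets of the marginal polytope have polynomially bounded coefficients. They also show that flat polytopes force superpolynomially large parameters; see also [FR21]. These results concern the sufficient statistics alone, which for Ising models means $K=2$. Bento and Montanari [BM11] give Ising models of unbounded degree whose bounded-order marginals differ by $O(n^{-1/2})$. The hardness results of [BGS14, Mon15] for learning from sufficient statistics are computational, whereas ours are information-theoretic.

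Kumar et al. [K+26] prove lower bounds against local statistical queries, using distributions that differ in a global parity or a logical bit of a code. Such distributions have identical low-order marginals, which is impossible for distinct Ising models. We know of no earlier superpolynomial lower bound on the accuracy required of $K$-variable marginals of Ising models for $K\ge3$. Goel, Kane and Klivans [GKK19] learn Ising models with missing entries under a bound on the strength at each node. Theorem 1.3 shows that some such assumption is needed.

Our construction borrows several ideas. Protecting a computation from $K$ probes is the private-circuit problem of [ISW03], and [Ajt11] treats random probes. Percolation on grids is used for secure computation in [D+12]. Our currents and voltages are the two classical halves of the surface code [BK98]. Multiplying secrets by pairing a sharing scheme with its dual appears in [CDM00]. Encoding constraints in planar Ising models with fields goes back to [Bar82].

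## 2 Preliminaries

### 2.1 Ising Models and Their Limits

An *energy* on $G=([n],E)$ is a function
$$\mathcal E(x)=\theta_0+\sum_i\theta_ix_i+\sum_{ij\in E}\theta_{ij}x_ix_j,\qquad x\in\{0,1\}^n,$$
with arbitrary real fields $\theta_i$ and couplings $\theta_{ij}$. The corresponding Ising model is proportional to $e^{-\mathcal E}$. A *limit model* is a limit of Ising models on $G$. The uniform distribution on the minimizers of an energy is an example. We write $P_S$ for the marginal of $P$ on $S$.

### 2.2 Twins

Call $P_0,P_1$ **$(K,\tau)$-twins** if $e^{-\tau}P_0(A)\le P_1(A)\le e^{\tau}P_0(A)$ for every $K$-local event $A$.

**Lemma 2.1.** *Let $\tau>0$. If $P_0,P_1$ are $(K,\tau)$-twins in the closure of $\mathcal C$ and $d_{\rm TV}(P_0,P_1)>2\epsilon$, then $N_K(\mathcal C,\epsilon)\ge(\xi/4\tau)^2$.*

*Proof.* Let $(4\tau/\xi)^2\le\eta\le1$. Take $R_0,R_1\in\mathcal C$ sufficiently close to $P_0,P_1$. We show that $\widehat P=P_0$ is strongly $(K,\eta)$-consistent with both.

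Fix a $K$-local $A$ and put $r=R_b(A)$. If $P_0(A)=0$, then $P_1(A)=0$, so $r\le\xi\eta$ and both conditions hold. Otherwise $|\ln(P_0(A)/r)|\le2\tau$, and
$$|P_0(A)-r|\le4\tau r\le\xi\sqrt{\eta r}.$$
If $r<\eta$, then also $P_0(A)\ln(\eta/r)\le2r\ln(\eta/r)\le2\eta/e$.

Since $d_{\rm TV}(R_0,R_1)>2\epsilon$, no output is correct for both models. ∎

Twins on a minor of $G$ lift to $G$. Force the spins in each branch set to agree by large penalties $(x-x')^2$, and force unused spins to be $0$. Every spin is then a copy of an original spin or a constant, so $K$, $\tau$ and the total variation distance are preserved.

### 2.3 Subadditivity of Squared Hellinger

Let $H^2(P,Q)=\frac12\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$, so that $H^2\le d_{\rm TV}\le\sqrt2H$.

**Theorem 2.2 ([DP17]).** *Partition $[n]$ into $S_1,S_2,\ldots$, and let $\Pi_i\subseteq S_1\cup\dots\cup S_{i-1}$. Suppose that, under both $P$ and $Q$, each block $X_{S_i}$ is independent of the earlier blocks given $X_{\Pi_i}$. Then*
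$$H^2(P,Q)\le\sum_iH^2(P_{S_i\cup\Pi_i},Q_{S_i\cup\Pi_i}).$$

*Proof of Corollary 1.2(1).* Output any model $Q$ on $G$ with which $\widehat P$ is consistent. Consistency gives $|\widehat P(A)^{1/2}-P(A)^{1/2}|\le\sqrt\eta$, and likewise for $Q$. Hence $H^2(P_S,Q_S)\le2^{w+2}\eta$ whenever $|S|\le w+1$. Applying Theorem 2.2 to the reverse of an elimination order of width $w$ gives $d_{\rm TV}(P,Q)^2\le2^{w+3}n\eta$. ∎

## 3 The Complete Graph Case

Fix $k,\ell\ge1$ and let $M=2^\ell$. Consider *input bits* $u_{ij}$, where $0\le i<\ell$ and $1\le j\le4k$. The bits with first index $i$ form *level* $i$. Set
$$\Sigma(u)=\sum_{i,j}2^iu_{ij},\qquad t=2k(M-1),\qquad \tau_\ell=\frac6{M-1}.$$
For $b\in\{0,1\}$, let $U_b$ be uniform on $\{u:\Sigma(u)=t+b\}$. Call $u$ *accepted* if $\Sigma(u)\in\{t,t+1\}$.

**Lemma 3.1.** *If $f\ge0$ depends on at most $k$ bits of each level, then*
$$e^{-\tau_\ell}\,\mathbb E_{U_0}f\le\mathbb E_{U_1}f\le e^{\tau_\ell}\,\mathbb E_{U_0}f.$$

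*Proof.* Permuting the bits within a level preserves $\Sigma$. We may therefore assume that $f$ depends only on the first $k$ of the $4k$ numbers $a_j=\sum_i2^iu_{ij}\in\{0,\dots,M-1\}$.

Let $R(v)$ count the ways in which the other $3k$ numbers can sum to $v$. Decreasing a positive coordinate by one gives
$$(v+1)R(v+1)=\sum_{|a|=v+1}\sum_ja_j\le\sum_{|a|=v}\sum_j(a_j+1)=(v+3k)R(v),$$
where $|a|$ is the coordinate sum. Thus $R(v+1)\le(1+\frac{3k}{v+1})R(v)$. Applying this also at $3k(M-1)-v-1$, and using the symmetry $R(v)=R(3k(M-1)-v)$, we obtain
$$\left|\ln\frac{R(v+1)}{R(v)}\right|\le\frac3{M-1}\qquad\text{for }k(M-1)\le v\le2k(M-1).$$
The value $v=t-a_1-\dots-a_k$ always lies in this range. So the sums of $f$ over $\{\Sigma=t\}$ and $\{\Sigma=t+1\}$ agree within a factor $e^{3/(M-1)}$. The same holds for the constant function $1$, and dividing proves the lemma. ∎

The function $(\Sigma-t-b)^2$ is an energy on the complete graph, so $U_0$ and $U_1$ are limit models there. Their supports are disjoint. With $k=K$, Lemma 2.1 gives $N_K=\Omega(4^{\lfloor n/4K\rfloor})$ on the complete graph.

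## 4 The Grid Case

### 4.1 Outline of the Proof

**Why carries are not enough.** Long addition verifies that $u$ is accepted using a short equation for each level. However, the first carry reveals whether $\Sigma(u)$ is $t$ or $t+1$. We need to enforce equations on the carries without storing them in any small set of spins.

**Hiding a number in a square.** We represent a field element as the total current through a square network. A uniformly random flow reveals its total only to an observer who sees a whole cut. Dually, we represent the element as a voltage drop, which is revealed only by a whole path.

**Multiplying hidden numbers.** The sum over all edges of current times voltage equals the total current times the total drop. A quadratic equation on hidden numbers therefore says that a sum of local terms is zero. A further flow, with those terms as its demands, verifies this by local constraints.

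**Routing around the observer.** If the unobserved region crosses each square in both directions, every hidden value can be changed using that region alone. This holds for a small set of observed spins, and also for a sparse random set.

### 4.2 The Detailed Proof of the Grid Case

#### 4.2.1 Checking the Sum with Quadratic Equations

A **blueprint** over a prime field $\mathbb F_q$ is a rectangular array of *tiles*, with at least two rows and two columns. Each tile holds $O(1)$ unknowns in $\mathbb F_q$, and each input bit is held by one tile. A *window* is a $2\times2$ block of tiles.

Each window carries $O(1)$ equations in the quantities held by its tiles. An equation sets to zero a linear combination of the constant $1$, input bits, unknowns, and products of two unknowns from a common tile. We require exactly one solution when $u$ is accepted, and none otherwise.

**Lemma 4.1.** *Let $4k=2^\rho$. There are blueprints of the following two kinds.*

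- *(A) The field has $q<16k$, the shape is $(\rho+1)\times(\ell+1)$, and each tile holds at most $4k$ input bits.*
- *(B) The field has $q=2$, the shape is $(\rho+1)\times O(k\ell)$, and each tile holds at most one input bit.*

*Proof.* Put $d_i=\sum_ju_{ij}$. The input is accepted exactly when $\Sigma(u)+c_0=2kM$ for some $c_0\in\{2k-1,2k\}$. By long addition, this holds exactly when there are integers $c_0,\dots,c_\ell\in[0,4k)$ with
$$c_0\in\{2k-1,2k\},\qquad d_i+c_i=2c_{i+1}\quad(0\le i<\ell),\qquad c_\ell=2k.\tag{1}$$
These integers are then unique.

For (A), take a prime $8k<q<16k$. Tile $(j,i)$ holds an unknown $c_{i,j}$ and, if $j<\rho$, an unknown $z_{i,j}$. Impose
$$z_{i,j}^2=z_{i,j},\qquad c_{i,j}=z_{i,j}+2c_{i,j+1},\qquad c_{i,\rho}=0.$$
These equations say that $c_i:=c_{i,0}$ is the residue of an integer in $[0,4k)$, and that integer determines the other unknowns in its column. Place level $i$ in tile $(0,i)$. Impose (1) in $\mathbb F_q$, writing its first condition as $(c_0-2k)(c_0-2k+1)=0$. Both sides of each carry equation lie in $[0,8k)$, so equality modulo $q$ is equality of integers.

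For (B), each column holds the $\rho+1$ bits of a counter, and consecutive columns differ by one step. The counter starts at $2k-1$, and the first step adds an unknown bit. For each level, $4k$ steps add its input bits one at a time. A further step requires the lowest bit to be zero and shifts the counter down. The final value must be $2k$. The counter stays below $8k$, so this verifies (1). Adding a bit $y_0$ to a counter with bits $x_j$ is expressed over $\mathbb F_2$ by $x_j'=x_j+y_j$ and $y_{j+1}=x_jy_j$, with $x_j$ and $y_j$ in the same tile. ∎

#### 4.2.2 Currents, Voltages and Checking Flows

Fix a blueprint and an integer $s\ge2$ that is at least the number of input bits in any tile. Replace each tile by an $s\times s$ grid, and join these into one grid $\Gamma$. Orient its edges rightward and upward. For an $\mathbb F_q$-valued function $\phi$ on edges, let $\mathrm{in}_\phi(v)$ be its net inflow at $v$.

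We use two kinds of functions on the edges of a tile.

- A **current** $\phi$ has $\mathrm{in}_\phi(v)=0$ at every vertex outside the first and last columns. Its *flux* is its sum over the edges from the first column to the second.
- A **voltage** $\psi$ has signed sum zero around each unit square and vanishes on the vertical edges of the first and last columns. Its *drop* is its sum along the bottom row.

Equivalently, a voltage of drop $y$ is the gradient of a potential $g$ that equals $0$ on the first column and $y$ on the last. If $\phi$ has flux $x$, summation by parts gives Tellegen's identity
$$\sum_e\phi(e)\psi(e)=\sum_vg(v)\,\mathrm{in}_\phi(v)=xy.\tag{2}$$

A **configuration** consists of the following data on the edges of $\Gamma$.

1. The input bits. The $j$th bit of a tile lies on the lowest vertical edge of that tile's $j$th column.
2. For each unknown $x$, a current $\phi_x$ and a voltage $\psi_x$ on its tile.
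3. For each equation, a *checking flow* on its window, defined next.

In each blueprint equation, replace a linear occurrence of $x$ by the flux of $\phi_x$, and a product $xy$ by $\sum_e\phi_x(e)\psi_y(e)$. For each unknown, add the equation that its flux equals its drop, in some window containing its tile.

Every equation now says that a constant plus a sum of single-edge terms is zero. Assign each term to the tail of its edge, and assign the constant to a fixed vertex of the window. The *demand* at a vertex is the sum assigned to it. The checking flow must have net inflow equal to the demand at every vertex of the window.

On a connected graph, such a flow exists exactly when the demands sum to zero. By (2), a configuration with input $u$ therefore exists exactly when $u$ is accepted, and its fluxes form the unique solution of the blueprint. Each edge carries $O(1)$ field elements. Each condition defining a configuration involves only the edges at one vertex or around one unit square.

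Now color the vertices of $\Gamma$ *clean* or *dirty*. Call the coloring **good** if the union of every two side-adjacent tiles is crossed in the long direction by a path of clean vertices.

In a good coloring, every tile has a clean horizontal crossing and a clean vertical crossing. Each horizontal crossing meets each vertical one. So all clean crossings of a tile lie in one component of its clean vertices, which we call its **core**. An input bit is **exposed** if its edge has no endpoint in the core of its tile.

**Lemma 4.2.** *Fix a good coloring. Let $u,u'$ be accepted inputs that agree on the exposed bits. There is a bijection from the configurations with input $u$ to those with input $u'$ that preserves all values on edges with two dirty endpoints.*

*Proof.* In each tile we choose a current $\phi^\circ$ of flux $1$ and a voltage $\psi^\circ$ of drop $1$, both supported on edges that touch the core.

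For $\phi^\circ$, send one unit along a clean horizontal crossing. For $\psi^\circ$, consider the components of the tile with its core removed. None meets both the first and the last column, because the core contains a vertical crossing. Set $g=1$ on the last column and on every component meeting it, and set $g=0$ elsewhere. Let $\psi^\circ$ be the gradient of $g$.

In each window, the long crossings place all four cores in one component $Z$ of the window's clean vertices. Let $Z^+$ be the graph formed by the edges of the window that touch $Z$. It is connected. Fix a spanning tree of it.

Let $x$ and $x'$ denote the values of an unknown in the solutions for $u$ and $u'$. Given a configuration with input $u$, replace $u$ by $u'$, and for every unknown replace
$$\phi_x\ \text{ by }\ \phi_x+(x'-x)\phi^\circ,\qquad \psi_x\ \text{ by }\ \psi_x+(x'-x)\psi^\circ.$$
Only edges touching a core have changed. Hence the demands of each equation change only at vertices of its graph $Z^+$. They sum to zero both before and after the change, so a unique flow on the chosen spanning tree meets the difference in demands. Add it to the checking flow.

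The result is a configuration with input $u'$, and every changed edge has a clean endpoint. Exchanging the roles of $u$ and $u'$ gives the inverse map. ∎

Taking every vertex clean shows that all accepted inputs have the same number of configurations.

#### 4.2.3 From Configurations to Spins

**Lemma 4.3.** *For some $\kappa=(\log_2 2q)^{O(1)}$, replace each vertex of $\Gamma$ by a $\kappa\times\kappa$ block of spins. The resulting grid has an energy $\mathcal E\ge0$ whose zeros are in bijection with the configurations. Under this bijection, each input bit is a spin, and each spin in the block of $v$ is a function of the values on edges within distance $O(1)$ of $v$.*

*Proof.* Write the field elements in binary, and place the bits carried by an edge in the block of its tail. Each local condition, including the condition that a string represents an integer below $q$, is tested by a circuit with $(\log_2 2q)^{O(1)}$ two-input Boolean gates. Draw each circuit along grid lines in the nearby blocks, with distinct wires meeting only at gates or at right-angle crossings. It suffices to take $\kappa$ polynomial in the number of wires entering a block.

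Replace each crossing of wires $x,y$ by the planar circuit that computes $z=x\oplus y$ and then outputs $x\oplus z$ and $y\oplus z$.

For a gate $z=f(x,y)$, write $f=\alpha_0+\alpha_1x+\alpha_2y+\alpha_3xy$ over the integers. Introduce a bit $a$ and the penalty
$$(xy-2xa-2ya+3a)+(z-\alpha_0-\alpha_1x-\alpha_2y-\alpha_3a)^2.$$
Both summands are nonnegative, and they vanish together exactly when $a=xy$ and $z=f(x,y)$. The interactions form a triangle on $x,y,z$ with $a$ inside it. After refining the grid by a constant factor, this fits in a patch around the gate, with each variable occupying a connected set of sites.

Add the penalty $1-z$ for the output $z$ of each test, and the penalty $x$ for each unused spin $x$. Finally, add penalties $(x-x')^2$ between adjacent sites representing the same variable. Give these a multiplier larger than the sum of the absolute values of all other coefficients. The total is nonnegative. It vanishes exactly when all tests pass and all auxiliary spins have their prescribed values. ∎

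For $b\in\{0,1\}$, let $P_b$ be uniform on the zeros of $\mathcal E$ with $\Sigma(u)=t+b$. This is the limit, as $J\to\infty$, of the Ising models with energy
$$J^2\mathcal E+(1-2b)J\,\Sigma(u).\tag{3}$$
The two energies differ only in their fields. Moreover, $d_{\rm TV}(P_0,P_1)=1$, and the input has law $U_b$ under $P_b$.

#### 4.2.4 Bounding the Distance between the Marginals

Given a set $S$ of spins, take the edges of $\Gamma$ on which Lemma 4.3 allows these spins to depend, and color their endpoints dirty. Each spin makes at most $C_1$ vertices dirty, all within constant distance of its block, where $C_1\ge1$ is absolute.

**Lemma 4.4.** *Suppose that this coloring is good and exposes at most $k$ bits of each level. Then $e^{-\tau_\ell}P_0(A)\le P_1(A)\le e^{\tau_\ell}P_0(A)$ for every event $A$ depending only on $S$.*

*Proof.* For accepted $u$, let $f(u)$ be the fraction of configurations with input $u$ that lie in $A$. Then $P_b(A)=\mathbb E_{U_b}f$. By Lemma 4.2, $f$ is a function of the exposed bits, and it is the same function for both values of $\Sigma$. Apply Lemma 3.1. ∎

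*Proof of Theorem 1.1.* Let $k$ be the least power of two with $k\ge C_1K$. Use blueprint (A) with $s=4k$.

A set of $K$ spins makes at most $k<s$ vertices dirty. Every pair of adjacent tiles therefore has a clean straight crossing, so the coloring is good. An input bit whose column in its tile is clean is not exposed, so at most $k$ bits are exposed. By Lemma 4.4, $P_0$ and $P_1$ are $(K,\tau_\ell)$-twins.

They fit on a strip of height $h_0=\kappa s(\rho+1)$ and length $h_0(\ell+1)$. Choose $C$ so that $h\ge6h_0$. To fold a strip of height $h_0$ into $G$, stack $\lfloor w/h_0\rfloor$ pieces of length $L-2h_0$, and join consecutive pieces by $h_0$ nested paths in alternating margins. Thus every such strip of length at most $n/(6h_0)$ is a minor of $G$.

Take $\ell=\lceil n/h^2\rceil+3$. Since $n\ge h^2$, we have $\ell+1\le6n/h^2\le n/(6h_0^2)$, so our strip fits. Also $\tau_\ell\le2^{-n/h^2}$. Lemma 2.1 completes the proof. ∎

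*Proof of Corollary 1.2(2,3).* A minor-closed family of unbounded treewidth contains every planar graph [RS86]. For part 2, apply Theorem 1.1 to a grid of width $\lceil h\rceil$, padded with fewer than $\lceil h\rceil$ isolated vertices.

A planar graph of treewidth $w$ has a square grid minor of side $\Omega(w)$ [RST94]. Either this side is smaller than $h$, or our twins lift to $G$ and give $N_K(G,\epsilon)=\Omega(2^{\Omega(w^2/h^2)})$. In both cases, a polynomial bound on $N_K$ forces $h=\Omega(w/\sqrt{\ln n})$. This proves part 3. ∎

## 5 Samples with Missing Entries

### 5.1 The Square Grid

A *$*$-path* is a path that may also take diagonal steps. We use the standard planar duality for site percolation [Kes82]. Divide the boundary of a rectangle into four consecutive arcs that share endpoints. Then either a clean path joins the first and third arcs, or a dirty $*$-path joins the second and fourth.

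*Proof of Theorem 1.3(1).* Use blueprint (B) with $\ell=s=k$. Now $\kappa=O(1)$, so the construction occupies an $O(k\log k)\times O(k^3)$ grid. Choose a power of two $k=\Theta(n^{1/6})$ for which this fits in the square, and fix the other spins to $0$.

Let $S$ be the random set of observed spins, and color $\Gamma$ as in Section 4.2.4. A vertex is dirty with probability $O(p_0)$. Any vertex set $W$ contains $\Omega(|W|)$ vertices whose colors depend on disjoint sets of spins. For a small enough absolute $p_0$, it follows that
$$\Pr[\text{all of }W\text{ is dirty}]\le\theta^{|W|},\qquad\theta=10^{-3}.$$

If the coloring is not good, duality gives a dirty $*$-path with $s$ vertices. This has probability at most $|V(\Gamma)|(8\theta)^s$.

Suppose that the coloring is good and an input bit is exposed. The lower-left corner of its tile is then outside the core. No clean path in the tile joins this corner to the top or right side, since such a path would be a crossing. By duality, a dirty $*$-path in the tile joins the left side to the bottom side. There are at most $j8^{j-1}$ such paths with $j$ vertices, and
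$$\sum_{j\ge1}j8^{j-1}\theta^j\le2\theta.$$
Different input bits lie in disjoint tiles. So the probability that the coloring is good and some level has $k$ or more exposed bits is at most $\ell\,2^{4k}(2\theta)^k$.

Outside these events, Lemma 4.4 applies. The laws of one erased sample from $P_0$ and $P_1$ are therefore within total variation distance
$$|V(\Gamma)|(8\theta)^k+k(32\theta)^k+\tau_k=2^{-\Omega(k)}.$$
The same bound, up to a factor of two, holds for the models (3) with large $J$. A learner with error $1/4$ distinguishes these models, so it needs $2^{\Omega(k)}$ samples. ∎

### 5.2 Small Erasure Rates

*Proof of Theorem 1.3(2).* Let $B=2r+1$ be the largest odd integer at most $\Delta/5$. Take the preceding construction on the largest square grid with at most $n/B$ spins. Replace each spin $x$ by a uniformly random block $y\in\{0,1\}^B$ of weight $r+x$, and pad with isolated vertices.

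To realize this as a limit model, substitute $x=|y|-r$ in (3) and add $J^3(|y|-r)(|y|-r-1)$ for each block. The two permitted weights have equally many strings, and the degree is below $5B$.

Suppose that $a\ge1$ entries of a block are erased. Under $x=0$, let $i$ be the number of erased ones. It has mean at most $a/2$ and variance at most $a/4$. The likelihood ratio of the observation under $x=1$ and $x=0$ is $(a-i)/(i+1)$. The two observation laws are therefore at distance
$$\mathbb E\,\frac{(2i+1-a)_+}{i+1}\le\frac{2(1+\sqrt a)}a\le\frac4{\sqrt a}.$$
Since $a\sim\mathrm{Bin}(B,\delta)$, their unconditional distance $p$ is at most $p_0$ when $C$ is large enough.

Write the two laws as $(1-p)\nu+p\nu_x$, where $\nu$ does not depend on $x$. An erased block can then be simulated by observing $x$ with probability $p$. Part 1 applies. ∎

*Proof of Theorem 1.3(3).* Let $P,Q$ be models on the graph, and let $\widetilde P,\widetilde Q$ be the laws of their erased samples. If $S$ is the random observed set, then $H^2(\widetilde P,\widetilde Q)=\mathbb E\,H^2(P_S,Q_S)$. In particular, every fixed set $W$ satisfies
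$$H^2(P_W,Q_W)\le(1-\delta)^{-|W|}H^2(\widetilde P,\widetilde Q).$$

Apply Theorem 2.2 with first block $S$, followed by the connected components $W$ of the erased set, each conditioned on its outer boundary $\partial W$. A given connected set $W$ is such a component with probability $\delta^{|W|}(1-\delta)^{|\partial W|}$. Averaging over $S$ gives
$$H^2(P,Q)\le H^2(\widetilde P,\widetilde Q)\Big(1+\sum_{W\text{ connected}}\Big(\frac\delta{1-\delta}\Big)^{|W|}\Big)\le(n+1)H^2(\widetilde P,\widetilde Q).$$
The last step uses $\delta/(1-\delta)\le1/(6\Delta)$ and the bound $n(e\Delta)^j$ on the number of connected $j$-sets. It thus suffices to find a model $Q$ with $d_{\rm TV}(\widetilde P,\widetilde Q)\le\gamma:=\epsilon^2/(2n+2)$.

By [DMR20], a deterministic estimator learns every Ising model to error $\gamma/20$ from $O(n^2/\gamma^2)$ complete samples. Replacing its possible outputs by nearby models on the graph gives a $\gamma/10$-cover with $2^{O(n^3/\gamma^2)}$ members. Among $F$ candidates, minimum-distance selection achieves three times the best error plus $\gamma/2$ from $O(\ln F/\gamma^2)$ samples [DL01]. Apply it to the erased versions of the cover. ∎

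## 6 Optimality

### 6.1 The Exponent

The following bound is in the spirit of [SV19]. On a grid it is $2^{O(n\ln n)}/\epsilon^8$.

**Proposition 6.1.** *With $D=1+n+|E|$, we have $N_2(G,\epsilon)\le2^{O(D\ln D)}/\epsilon^8$.*

*Proof.* Output any model $Q$ on $G$ with which $\widehat P$ is consistent. Let $\Phi$ be the $D\times2^n$ matrix whose columns list the values of $1$, the $x_i$, and the $x_ix_j$ for $ij\in E$. Then $\|\Phi(Q-P)\|_\infty\le\sqrt\eta$.

Among solutions of $\Phi d=\Phi(Q-P)$ whose entries lie between $0$ and the corresponding entries of $Q-P$, choose one minimizing $\|d\|_1$. Consider the polyhedron of all solutions whose nonzero entries have the same signs as the corresponding entries of $d$. It is bounded, since subtracting a small multiple of a recession direction would improve $d$. By Cramer's rule, each of its vertices has at most $D$ nonzero entries, each of magnitude at most $D!\sqrt\eta$. Hence $\|d\|_1\le\beta:=D\cdot D!\sqrt\eta$.

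The distributions $P'=P+d$ and $Q'=Q-d$ have the sufficient statistics of $Q$ and $P$, respectively. Writing $\mathrm{Ent}$ for entropy, we get
$$\mathrm{KL}(P'\|Q)+\mathrm{KL}(Q'\|P)=\mathrm{Ent}(Q)-\mathrm{Ent}(Q')+\mathrm{Ent}(P)-\mathrm{Ent}(P').$$
For $\beta\le1$, continuity of entropy bounds this by $O(n\sqrt\beta)$. Pinsker's inequality gives $d_{\rm TV}(P,Q)=O(\sqrt n\,\beta^{1/4})$, which proves the claim. ∎

### 6.2 The Hypotheses on Trees

Here the tree is unknown, and zero probabilities are allowed, as in [DP20].

**Proposition 6.2.**

1. *Chow–Liu has error $O(\epsilon)$ under strong $(3,\epsilon^2/n)$-consistency.*
2. *The class of tree models has $N_2=\Omega(n^2)$ at error $1/4$.*
3. *For every fixed $\epsilon$, the worst-case error of Chow–Liu under $(n,\epsilon^2/n)$-consistency tends to $1$ as $n\to\infty$.*

*Proof.* (1) Put $\eta=\epsilon^2/n$, and let $\widehat I$ denote mutual information under $\widehat P$. The proof in [DP20] uses four-variable consistency only in Lemma 4.2.14(ii). There, nodes $a,b,c,d$ lie on a path in this order and $\widehat I(b;c)\le\widehat I(a;d)$. The conclusions of that lemma follow from three-variable consistency once $\widehat I(b;c\mid d)$ and $\widehat I(b;d\mid a)$ are at most $122\eta$. Two applications of the chain rule give
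$$\widehat I(b;c\mid d)+\widehat I(b;d\mid a)=\widehat I(b;c)-\widehat I(a;d)+\widehat I(b;d\mid c)+\widehat I(a;d\mid b).$$
Step 3 of their proof bounds each of the last two terms by $41\eta$, using strong consistency on three variables only. So the left side is at most $82\eta$.

(2) Let $Y$ be a uniform bit, and obtain $Z$ by flipping it with probability $\alpha=C/n$. Obtain $X$ by flipping $Y$ with probability $1/4$ in the first model, and by flipping $Z$ with probability $1/4$ in the second. Take $\lfloor n/3\rfloor$ independent triples. The two models are $(2,O(\alpha))$-twins.

In a triple with $Y\ne Z$, the event $X=Y$ has probability $3/4$ in the first model and $1/4$ in the second. About $C/3$ such triples are expected, so the models are at distance more than $1/2$ for a large constant $C$. Apply Lemma 2.1.

(3) Let $\gamma=\xi\epsilon^2/n$ and $\alpha=\gamma\ln(1/\gamma)$. Let $P$ consist of $\lfloor n/3\rfloor$ independent triples $(X,Y,Z)$, taking the values $000,001,011,111$ with probabilities $\frac12-\alpha,\alpha,\frac14,\frac14$. Any remaining variables are constant. Each triple is a Markov chain $X-Y-Z$.

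Let $\widehat P$ be $(1-\gamma)P$ plus mass $\gamma$ at the point where every triple equals $101$. It is $(n,\epsilon^2/n)$-consistent with $P$. Its conditional entropies satisfy
$$\mathrm{Ent}(X\mid Y)\ge\frac{1-\gamma}2\ln2+\gamma\ln\frac1{2\gamma},\qquad \mathrm{Ent}(X\mid Z)\le\Big(\frac12+\alpha+\gamma\Big)\ln2.$$
Since $\ln2<1$, we have $\widehat I(X;Z)>\widehat I(X;Y)$ for large $n$. Both tend to a constant in $(0,\ln2)$, while $\widehat I(Y;Z)\to\ln2$ and mutual informations between triples tend to $0$. Chow–Liu therefore chooses $X-Z-Y$ in every triple.

Under its output, each triple has $(X,Y)=(1,0)$ with probability at least $\alpha/3$. The pair marginals between triples are within a factor $1+O(\gamma)$ of product distributions. So this probability remains at least $\alpha/4$ given the earlier triples in a rooted order. The pattern thus appears somewhere with probability at least $1-(1-\alpha/4)^{\lfloor n/3\rfloor}$, which tends to $1$ because $n\alpha\to\infty$. It never appears under $P$. ∎

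## 7 Conclusion and Future Work

Among minor-closed families of known graphs, constant-order consistency at polynomial accuracy suffices for assumption-free learning exactly when the treewidth is bounded. This does not rule out efficient learning of grid models from complete independent samples. It shows that the analysis of any such algorithm must use more about the sample than the entrywise accuracy of its low-order marginals.

Three questions remain open:

1. Can the polylogarithmic factors in Theorem 1.1 be removed?
2. Are marginals of order $\Omega(n)$ necessary on bounded-degree expanders? Our construction reaches only $\sqrt n/\mathrm{polylog}\,n$.
3. On the square grid, is there a single critical erasure rate separating polynomial from superpolynomial sample complexity, and what is it?
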